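\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diam}{\operatorname{diam}}
\begin{document}

\title{The Least Number of Integrators for Continuous Stabilized Control
of a Class of Uncertain MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the least number of integrators with which
time-invariant continuous state feedback can drive the state of a class of
uncertain multi-input multi-output (MIMO) systems to zero while all signals
stay bounded. The systems have a known controllable linear part of order at
least two with $m$ independent inputs, an unknown strongly monotone Lipschitz
input nonlinearity, and a matched uncertainty of linear growth. The trim input,
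which balances the system at the origin, is unknown and bounded, and its rate
is at most a multiple of a known function $\mu(t)\to0$. The controller has
locally Lipschitz dynamics and a locally $\alpha$-H\"older output map,
$0<\alpha\le1$. If $\mu$ is integrable, the least number is
$\lceil\alpha m\rceil$, whether or not the uncertainty bounds are known. If
$\mu$ is not integrable, it is $m$ for known bounds and $m+1$ for unknown
bounds. In particular, for a constant trim input, one integrator can serve all
$m$ channels. An explicit tuning-free law of this kind is built on the Hilbert
curve. Its control signal has finite total variation, and the state decays
exponentially for almost every value of the trim input. Finally, the results
are applied to a linear attitude model of a quadrotor.
\end{abstract}

\section{Introduction}

Quan, Du and Cai \cite{QDC} stabilized a class of MIMO systems with
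uncertainties in both state and input by additive state decomposition and
dynamic inversion. They motivated the design by two comparisons. Adaptive
controllers spend an integrator on every unknown parameter. Sliding mode
controllers can do without integrators, but they switch, at a cost measured in
\cite{QDC} by the total variation of the control. The controller of \cite{QDC}
is continuous and, with a first-order filter, has $m$ integrators for $m$
inputs. This raises a question: how few integrators can a continuous
controller have and still achieve the same objective?

Three lines of work bear on the question. The first is integral control. By the
internal model principle \cite{FW}, a linear controller needs $m$ integrators
to reject $m$ unknown constants; see \cite{BI} for a nonlinear version based on
limit sets. For strongly monotone input nonlinearities, proportional-integral
(PI) control has been analyzed in \cite{ZG}, and its exact gain region for
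first-order MIMO systems is now known \cite{Zhao}. These PI results use $m$
integrators and known uncertainty bounds. The second line is universal adaptive
control. One adaptive gain can replace the knowledge of bounds \cite{WB}, and
one parameter can search a dense family of controllers \cite{Mar}. The
nonuniform small-gain theorems of \cite{Tyukin} explain how such a search is
trapped near a correct value. The third line gives up exact convergence.
Under persistent disturbances, $\lambda$-tracking \cite{BIR} and
deadzone-adapted control \cite{KK} reach a prescribed neighborhood of the
origin with a single adaptive state. These results suggest that exact
convergence takes $m$ integrators, and one more when the bounds are unknown.
No proof or disproof of this count for continuous nonlinear controllers is
known to the author.

In this paper, the exact count is obtained under Assumptions 1--3 below. It
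depends on whether the bound on the drift rate of the trim input is
integrable. If it is not, the count suggested above is correct, even among
controllers with a merely continuous output map. If it is, adaptation costs no
additional state, and integrators can be traded for smoothness: exactly
$\lceil\alpha m\rceil$ are needed with H\"older exponent $\alpha$. As
$\alpha$ ranges over $(0,1]$, every value between the zero integrators of
sliding mode control and the $m$ of PI control is attained.

The constructions use the adaptive gain of \cite{WB}, the search idea of
\cite{Mar}, a trapping argument of the type in \cite{Tyukin}, and H\"older maps
between cubes with the critical exponent \cite{BP},\cite{Shchepin}. The main new
steps are a smooth search dynamics that cannot miss any point of a Cantor set
of positive volume, and a degree argument that turns the ability of $m$
integrators to follow a drift into an instability for another plant.

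\section{Problem Formulation and Main Result}

\subsection{Problem Formulation}

As in \cite{QDC}, the plant is
\begin{equation}
\dot x=A_0x+B\big(h(t,u)+\sigma(t,x)\big), \label{plant}
\end{equation}
where $x\in\R^n$ is measured, $u\in\R^m$, the matrices $A_0,B$ are known, and
the continuous functions $h,\sigma$ are unknown. Let $L\ge1$, and let
$\mu:[0,\infty)\to[0,\infty)$ be continuous with $\mu(t)\to0$.

\textbf{Assumption 1}. $n\ge2$, $\operatorname{rank}B=m$, and $(A_0,B)$ is
controllable.

\textbf{Assumption 2}. For all $t,x,u,u'$,
\begin{gather*}
(u-u')^T\big(h(t,u)-h(t,u')\big)\ge L^{-1}\|u-u'\|^2,\\
\|h(t,u)-h(t,u')\|\le L\|u-u'\|,\qquad
\|\sigma(t,x)-\sigma(t,0)\|\le L\|x\|.
\end{gather*}

By strong monotonicity, the equation $h(t,u^*)+\sigma(t,0)=0$ has a unique
solution $u^*(t)$, called the \emph{trim input}.

\textbf{Assumption 3}. $u^*$ is continuously differentiable,
$\|u^*(t)\|\le L$, and $\|\dot u^*(t)\|\le L\mu(t)$.

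For fixed $A_0,B$, the class of these plants is denoted by $\cP_L(\mu)$. The
union $\cP_\infty(\mu)$ over all $L$ describes the case of unknown bounds.

\textbf{Remark 1}. In the notation of \cite{QDC}, convergence is proved there
when $l_{h_t}\delta_\sigma(t)+d_\sigma(t)\to0$. Differentiating the equation
for $u^*$ shows that such plants belong to $\cP_\infty(\mu)$ for any $\mu$
dominating this function. Conversely, all plants used in the lower bounds below
are smooth and satisfy the assumptions of \cite{QDC}.

A controller with $q$ \emph{integrators} is a system
\begin{equation}
\dot z=g(x,z),\qquad u=k(x,z),\qquad z\in\R^q, \label{controller}
\end{equation}
with $g$ locally Lipschitz and $k$ continuous. It is called $\alpha$-H\"older if
$k$ is locally H\"older continuous with exponent $\alpha$. It \emph{regulates}
a class if, for every plant in the class and every initial state, every maximal
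closed-loop solution exists on $[0,\infty)$, is bounded, and satisfies
$x(t)\to0$. Uniqueness of solutions is not assumed.

\subsection{Main Result}

\textbf{Theorem 1}. Under Assumption 1, let $0<\alpha\le1$ and
$1\le L\le\infty$. The least number of integrators of an $\alpha$-H\"older
controller that regulates $\cP_L(\mu)$ is
\[
\begin{array}{|c|c|c|}\hline
 & \int_0^\infty\mu<\infty & \int_0^\infty\mu=\infty\\\hline
L<\infty & \lceil\alpha m\rceil & m\\\hline
L=\infty & \lceil\alpha m\rceil & m+1\\\hline
\end{array}
\]
If $k$ is only required to be continuous, the first column becomes $1$ and the
second is unchanged.

\textit{Proof}. The upper bounds are Theorem 3 and Proposition 1 in Section
III. The lower bounds are Theorem 4 in Section IV. $\square$

\section{Stabilized Control with the Least Number of Integrators}

In this section, the output is first redefined. Then the one-integrator law is
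presented, since it shows the mechanism most simply. Finally, controllers are
given for all entries of Theorem 1. The letter $c$ denotes positive constants
that may change from line to line.

\subsection{Output Matrix Redefinition}

Choose coordinates $(x_1,x_2)$ in which $B=[0\ \ I_m]^T$. The upper blocks
$(A_{11},A_{12})$ of $A_0$ form a controllable pair, so that
$A_\eta=A_{11}+A_{12}K$ is Hurwitz for some $K$. Put $\eta=x_1$ and
$y=x_2-Kx_1$. From now on $x=(\eta,y)$, with $\eta$ absent if $n=m$. The plant
takes the minimum-phase form used in \cite{QDC}:
\begin{equation}
\dot\eta=A_\eta\eta+A_{12}y,\qquad
\dot y=h(t,u)-h(t,u^*)+\varphi(t,x),\qquad \|\varphi\|\le c\|x\|, \label{normal}
\end{equation}
where $c$ depends only on $L$ and known data. Choose $\Pi\ge I$ and
$0<\gamma\le1$ with $\Pi A_\eta+A_\eta^T\Pi\le-2\gamma\Pi$, and put
\[
V=\eta^T\Pi\eta+\|y\|^2\ge\|x\|^2,\qquad M=\gamma/4 .
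\]
The first lemma is the trapping mechanism.

\textbf{Lemma 1}. For each $L<\infty$ and $H'>0$ there is $\kappa_1(H')$ with
the following property. Let $0<a\le1$, $z^*\in\R^q$ and $D=\|z-z^*\|$. Suppose
that, at some instant,
\[
V=M^2D^{2a}>0,\quad \|\dot z\|\le\|x\|^{1/a},\quad
u=-\kappa y+u^*+e,\quad \|e\|\le H'D^a,\quad \kappa\ge\kappa_1 .
\]
Then $M^2D^{2a}-V$ has a positive derivative at that instant.

\textit{Proof}. For $\kappa>0$, Assumption 2 gives
\[
2y^T\big(h(t,u)-h(t,u^*)\big)\le-\frac{2\kappa}{L}\|y\|^2+2L\|y\|\|e\|
\le-\frac{\kappa}{L}\|y\|^2+\frac{L^3}{\kappa}\|e\|^2 .
\]
The other terms of $\dot V$ are at most $-\gamma V+c\|y\|^2$. For large
$\kappa$, therefore, $\dot V<-\frac\gamma2M^2D^{2a}$. On the other hand,
$\dot D\ge-M^{1/a}D\ge-MD$, so the derivative of $M^2D^{2a}$ is at least
$-\frac\gamma2M^2D^{2a}$. $\square$

The second lemma shows that a trim error is visible in the state, even when the
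loop is unstable.

\textbf{Lemma 2}. Let $J$ be a time interval of length one and
$X\ge\max_J\|x\|$. Suppose $\|u-u^*-e_0\|\le c_0X$ on $J$ for a constant vector
$e_0$. Then $\|e_0\|\le cX$ and $\|\dot x\|\le cX$ on $J$. If also
$\max_J\|x\|\ge X/2$, then $\|x\|\ge X/4$ on a subinterval of length $1/c$.
Here $c$ depends only on $c_0$ and the plant.

\textit{Proof}. By (\ref{normal}), $e_0^T\dot y\ge\|e_0\|^2/L-c\|e_0\|X$.
Integration over $J$ gives $\|e_0\|\le cX$. The bound on $\dot x$ follows from
(\ref{normal}), and it implies the last claim. $\square$

\subsection{One Integrator}

Let $\Gamma:[0,1]\to[0,1]^m$ be the Hilbert curve \cite{Butz}, with
$\Gamma(0)=0$. It is $1/m$-H\"older. For each $j$, it maps the $2^{jm}$ dyadic
intervals of length $2^{-jm}$ onto the $2^{jm}$ distinct dyadic cubes of side
$2^{-j}$, and so it preserves measure. For $i=0,1,\dots$ in turn, and for each
diagonal sign matrix $\Sigma$, traverse the \emph{leg}
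\[
s\mapsto2^i\Sigma\,\Gamma(2^{-im}s),\qquad 0\le s\le2^{im},
\]
forward and then backward. Concatenation defines $P$ on $[0,\infty)$; put
$P(-z)=P(z)$. All legs have the same H\"older constant, and each round trip
starts and ends at zero. Hence $\|P(z)-P(z')\|\le H|z-z'|^{1/m}$ on $\R$ for
some $H$. Every point of $\R^m$ is attained at arbitrarily large $z$. The
controller is
\begin{equation}
\dot z=\|x\|^m,\qquad u=-zy+\bar P(z,\|x\|),\qquad
\bar P(z,r)=\int_0^1P(z+sr^m)\,ds. \label{one}
\end{equation}
It is $1/m$-H\"older and has no tuning parameter. The single state $z$ is both
the gain and the code of a candidate trim input.

\textbf{Theorem 2}. Under Assumption 1, the controller (\ref{one}) regulates
$\cP_\infty(0)$, the class of plants with constant trim input. Along every
solution:

i) for $0<\delta\le1$, the total time during which $\|x\|>\delta$ is at most
$c(1+\log(1/\delta))$;

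ii) $u$ is Lipschitz in time, and $\int_0^\infty\|\dot u\|\,dt<\infty$;

iii) $x(t)\to0$ exponentially, provided that $u^*$ lies outside a fixed null
subset of $\R^m$.

\noindent The constants and the rate may depend on the plant and the solution.

\textit{Proof}. See Appendix A.

\textbf{Remark 2}. The integral in ii) is the energy index of \cite{QDC}. It is
finite although $P$ has infinite length on every interval. The averaging in
(\ref{one}) hides those details of $P$ that are finer than the present error.

\subsection{Any H\"older Exponent, with Integrable Drift}

Let $\int_0^\infty\mu<\infty$, $1\le q\le m$ and $a=q/m$. The following result
is used.

\textbf{Lemma 3} \cite{BP},\cite[Theorem 1]{Shchepin}. There is a surjection
$F:[0,1]^q\to[-1,1]^m$ that is H\"older continuous with exponent $q/m$.

The cases $q=1$ and $q=m$ are classical, and the others rest on a construction
of Stong \cite{Stong}. For $q\ge2$, the candidates no longer lie on a line, and
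a trajectory could pass the correct one by. A hierarchy of cubes is introduced
to prevent this.

\textit{Cubes}. In an interval of length $2$, form a Cantor set whose $j$th
generation consists of $2^j$ closed intervals of length $2^{-j}+4^{-j}$. Each
contains two disjoint intervals of the next generation in its interior. The set
has measure one. Taking products gives a Cantor set $\mathcal C$ in the cube
$[1,3]\times[-1,1]^{q-1}$, and a hierarchy in which each cube has $2^q$
\emph{children}. Scaling by $4^i$, $i\ge0$, gives further hierarchies, whose
top cubes are called \emph{roots}. Write $z=(z_1,w)$, and let $e_1$ be the
first unit vector. A cube $I\times W$ has a \emph{front face} $z_1=\min I$ and
a \emph{back face} $z_1=\max I$. Its \emph{gate} is the concentric part of the
front face with half the side length.

\textit{Output map}. Let $\pi_l(z)$ be the measure of the part of the $l$th
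factor of $\mathcal C$ to the left of $z_l$. Then $\pi$ is Lipschitz and maps
$\mathcal C$ onto $[0,1]^q$. Multiply $F\circ\pi$ by a Lipschitz cutoff that
equals one on the first root and has compact support in $\{0.9<z_1<3.3\}$. Call
the product $P_0$, and put
\[
P(z)=\sum_{i\ge0}4^{ia}P_0(4^{-i}z).
\]
The terms have disjoint supports and the same H\"older constant. Thus, for some
$H$,
\begin{equation}
\|P(z)-P(z')\|\le H\|z-z'\|^a,\qquad P(4^i\mathcal C)=[-4^{ia},4^{ia}]^m.
\label{Pq}
\end{equation}

\textbf{Lemma 4}. For each cube $\cB$ there are a smooth function $\theta$ on
$\cB$ and a smooth vector field $S_\cB$, compactly supported in the interior of
$\cB$ with the children removed, such that:

i) $\partial\theta/\partial z_1>0$, $\nabla\theta\cdot S_\cB=0$, and on each
child $\theta$ depends only on $z_1$.

ii) Suppose that a $C^1$ curve runs in $\cB$ from the gate to the back face.
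Suppose that its velocity is a nonnegative multiple of $e_1+S_\cB$ outside the
children, and of $e_1$ near their boundaries. Then it runs through every child
from the gate to the back face.

\textit{Proof}. For $q=1$, take $\theta=z_1$ and $S_\cB=0$. Otherwise let
$\cB=I\times W$ have children $J_j\times W_l$, $j=1,2$. Choose increasing
diffeomorphisms $\vartheta_l$ of $I$ such that all intervals
$\vartheta_l(J_j)$ are disjoint. Choose smooth $\psi_l:W\to[0,1]$ with disjoint
supports and $\psi_l=1$ on $W_l$. Put
\[
\theta(z_1,w)=z_1+\sum_l\psi_l(w)\big(\vartheta_l(z_1)-z_1\big).
\]
Then $(\theta,w)$ are coordinates on $\cB$, with range $I\times W$. In these
coordinates the children are $T_i\times W^{(i)}$, with disjoint intervals
$T_1<\dots<T_{2^q}$. Let $w_i$ be the center of $W^{(i)}$. Let $W'$ be a closed
cube in the interior of $W$ that contains all $W^{(i)}$ and the cross-section
of the gate. Let $\psi$ be a smooth cutoff, equal to one on $W'$ and supported
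in the interior of $W$. Take smooth $b_i\ge0$ supported in the open gap of $I$
just before $T_i$, and define $S_\cB$ by
\[
\dot\theta=0,\qquad
\dot w=\frac{\partial\theta}{\partial z_1}\,\psi(w)\sum_ib_i(\theta)(w_i-w).
\]
This gives i). If the curve in ii) enters the $i$th gap with $w\in W'$, then
$\dot w=\dot\theta\,b_i(\theta)(w_i-w)$ there, and $w$ stays in $W'$. Crossing
the gap multiplies $w-w_i$ by $\exp(-\int b_i)$. For $\int b_i$ large, the
curve thus arrives at the gate of the $i$th child. It can leave that child only
through the back face, where again $w\in W'$. Induction on $i$ gives ii).
$\square$

\textit{Search dynamics}. Let $\chi$ be smooth and nonincreasing, equal to $1$
on $[0,1]$ and to $0$ on $[2,\infty)$. For $x\ne0$, put
\begin{equation}
f(x,z)=e_1+\sum_\cB\chi\big(\|x\|/(\diam\cB)^a\big)S_\cB(z). \label{field}
\end{equation}
The sum is locally finite, and its terms have disjoint supports. A cube steers
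the search through its children only when the error is small enough for the
cube to contain a correct candidate.

The search must also be slower than the drift. Put
\[
\nu(t)=e^{-t}+\int_t^\infty\mu(s)\,ds,\qquad \ell=\nu^{1/a}.
\]
Since $\nu$ decreases to zero and $-\dot\ell$ is continuous and positive, there
is a nondecreasing $b:(0,\infty)\to(0,1]$ with
\begin{equation}
b(r)\le r^{1/a},\qquad b(\nu(t))<-\dot\ell(t). \label{slow}
\end{equation}
Put $b(0)=0$. Let
\[
\beta(x,z)=\sum_{j\ge1}\beta_j(x,z),\qquad
\beta_j=\epsilon_j\big(1-\chi(j\|x\|)\big)\chi(\|z\|/j).
\]
Each $\beta_jf$ vanishes for $\|x\|\le1/j$ and is smooth with bounded
derivatives. Choose $0<\epsilon_j\le2^{-j}$ so that its $C^j$ norm is at most
$2^{-j}b(1/j)$. Then $g=\beta f$, extended by zero at $x=0$, is smooth and
satisfies $\|g\|\le b(\|x\|)$. Moreover, $\beta$ has a positive lower bound on
each set $\{\|x\|\ge\delta,\ \|z\|\le N\}$ with $\delta>0$. The controller is
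\begin{equation}
\dot z=g(x,z),\qquad u=-z_1y+P(z). \label{many}
\end{equation}

\textbf{Theorem 3}. Under Assumption 1, let $\int_0^\infty\mu<\infty$ and
$1\le q\le m$. The controller (\ref{many}) is $q/m$-H\"older, has $q$
integrators, and regulates $\cP_\infty(\mu)$.

\textit{Proof}. See Appendix B.

\subsection{Nonintegrable Drift}

The remaining upper bounds come from the PI law of \cite{QDC}, with
$\kappa=1/\epsilon$ in its notation, and from a standard gain adaptation:
\begin{equation}
u=-\kappa y+\zeta,\qquad \dot\zeta=-\kappa y. \label{PI}
\end{equation}

\textbf{Proposition 1}. Under Assumption 1, for $L<\infty$ and a sufficiently
large constant $\kappa$, the law (\ref{PI}) regulates $\cP_L(\mu)$. With
$\dot\kappa=\phi(\|x\|^2)$ for a suitable smooth $\phi$, it regulates
$\cP_\infty(\mu)$.

\textit{Proof}. Let $0\le\dot\kappa\le1$ and $\kappa\ge1$. Put $e=\zeta-u^*$,
$\tilde u=e-\kappa y$ and $\bar\eta=\kappa\eta$. Then
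\begin{gather*}
\dot{\bar\eta}=A_\eta\bar\eta+A_{12}(e-\tilde u)+(\dot\kappa/\kappa)\bar\eta,
\qquad \dot e=-e+\tilde u-\dot u^*,\\
\dot{\tilde u}=-\kappa\big(h(t,u^*+\tilde u)-h(t,u^*)\big)
+\dot e-\kappa\varphi-\dot\kappa y .
\end{gather*}
With $\tilde u$, $\dot\kappa$ and $\dot u^*$ set to zero, the first line is a
known Hurwitz system. Let $W_0(\bar\eta,e)$ be a quadratic Lyapunov function
for it with decay rate $3\gamma'$, and put $W=W_0+\|\tilde u\|^2$. Since
$\|\kappa x\|^2\le cW$,
\[
\dot W\le-(3\gamma'-c/\kappa)W_0+c(\|\tilde u\|+\mu)\sqrt W
-(2\kappa/L)\|\tilde u\|^2\le-\gamma'W+c\mu^2
\]
for all $\kappa$ above a threshold depending on $L$. This proves the first
claim.

For the second, let
$\omega(t)=e^{-\gamma't}+\int_0^te^{-\gamma'(t-s)}\mu(s)^2ds$, which tends to
zero. Put $\phi(r)=\sum_j\epsilon'_j(1-\chi(jr))$, with $\epsilon'_j>0$ so
small that $\phi$ is smooth, $\phi\le1$ and $\int_0^\infty\phi(\omega)<\infty$.
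Solutions are global, since $\kappa$ grows at most linearly. If
$\kappa\to\infty$, then eventually $\|x\|^2\le c\omega/\kappa^2\le\omega$, so
that $\kappa$ is bounded, a contradiction. Hence $\kappa$ is bounded and
$\int\phi(\|x\|^2)<\infty$. Lemma 2 now applies on $J=[t,t+1]$, with $e_0=e(t)$
and $X=\max_J\|x\|+\max_J\mu$. If $x\not\to0$, it gives arbitrarily late
intervals of a fixed length on which $\|x\|$ exceeds a fixed positive number.
This contradicts $\int\phi(\|x\|^2)<\infty$. Thus $x\to0$, and then $e\to0$ by
Lemma 2. $\square$

The designs are summarized as follows.
\[
\begin{tabular}{|c||l|}\hline
\multicolumn{2}{|c|}{\textbf{Procedure}}\\\hline
\textit{Step 1} & \textit{Choose the output $y$ that gives the form (\ref{normal}).}\\\hline
\textit{Step 2} & \textit{If $\mu$ is integrable, use (\ref{many}) with $q=\lceil\alpha m\rceil$.}\\
& \textit{If $\mu=0$ and $\alpha\le1/m$, the explicit law (\ref{one}) may be used instead.}\\\hline
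\textit{Step 3} & \textit{If $\mu$ is not integrable, use (\ref{PI}), and adapt $\kappa$ when $L$ is unknown.}\\\hline
\end{tabular}
\]

\section{Lower Bounds}

\textbf{Theorem 4}. Under Assumption 1, suppose that a controller
(\ref{controller}) regulates $\cP_1(\mu)$.

i) Then $q\ge1$, and $q\ge\alpha m$ if the controller is $\alpha$-H\"older.

ii) If $\int_0^\infty\mu=\infty$, then $q\ge m$.

iii) If $\int_0^\infty\mu=\infty$ and the controller regulates
$\cP_\infty(\mu)$, then $q\ge m+1$.

\textit{Proof}. See Appendix C.

\textbf{Remark 3}. Part i) is a limit-set argument of internal model type
\cite{BI}, followed by a dimension count. For ii) and iii), a nonintegrable
rate lets the trim input reach every point of a ball, starting arbitrarily
late. The controller state must then encode this ball continuously, which needs
$m$ dimensions. With exactly $m$, the code fills an open set, so the controller
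state can always be steered back to an earlier value. A plant that does this
forever is never regulated. An additional state, such as an increasing gain,
rules out the return.

\section{An Application: Attitude Control of a Quadrotor}

Consider the linear hover model of \cite{QDC}, with actuator bandwidth
$15$ rad/s and with a bias torque $\tau_d$ added:
\[
\dot\Theta=\Omega,\qquad \dot\Omega=\Xi,\qquad
\dot\Xi=-15\,\Xi+15J^{-1}(\tau+\tau_d).
\]
Here $\Theta,\Omega,\Xi\in\R^3$ are the angles, rates and accelerations, all
assumed to be measured, and $\tau$ is the commanded torque. For every symmetric
positive definite inertia matrix $J$, Assumption 2 holds for some $L$ with
$h(t,\tau)=J^{-1}\tau$. The trim input is $-\tau_d$. The output
$y=(45\Theta+18\Omega+\Xi)/15$ gives the form (\ref{normal}), with zeros at
$-3$ and $-15$. By Theorem 2, the law
\[
\dot z=\|x\|^3,\qquad \tau=-zy+\bar P(z,\|x\|)
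\]
drives all nine states of the model to zero, for every $J$ and every constant
$\tau_d$, with a torque of finite total variation. It has one integrator,
compared with three in the PI design.

For the whole class (\ref{plant}) with these matrices, take
$\mu=(1+t)^{-s}$. If $s>1$, the least number of integrators is one for
$\alpha\le1/3$, two for $1/3<\alpha\le2/3$, and three for $2/3<\alpha\le1$. If
$0<s\le1$, it is three with known bounds and four with unknown bounds.

\section{Conclusion}

The least number of integrators has been determined for continuous regulation
of the classes $\cP_L(\mu)$. There are three contributions: (i) the exact value
$\lceil\alpha m\rceil$ for integrable drift, attained without knowledge of the
uncertainty bounds; (ii) the exact values $m$ and $m+1$ for nonintegrable drift,
which show when PI control and adaptive PI control have minimal order; (iii) an
explicit one-integrator law for constant trim inputs with finite total
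variation. The results concern exact state measurements. No uniform transient
bound, and no robustness to noise or delay, is claimed for the laws (\ref{one})
and (\ref{many}).

\section*{Appendix A: Proof of Theorem 2}

Note that $\|\bar P(z,r)-P(z)\|\le Hr$.

\textit{Boundedness of $z$}. Suppose that $z$ is unbounded on the maximal
interval. Choose $t_0$ with $z(t_0)\ge\kappa_1(2H)$. Choose $z^*>z(t_0)$ with
$P(z^*)=u^*$, so large that $D=z^*-z$ satisfies $V<M^2D^{2/m}$ at $t_0$. While
this inequality holds, $\|x\|\le D^{1/m}$. Hence
$\|\bar P-u^*\|\le2HD^{1/m}$ and $\dot D\ge-D$, so $D$ cannot reach zero in
finite time. By Lemma 1 with $a=1/m$, the inequality has no first time of
failure. Thus $z<z^*$ throughout, a contradiction. Consequently $z$ is bounded
and $\|\dot x\|\le c(1+\|x\|)$. The solution is global, and $z$ increases to a
limit $z_\infty$.

\textit{Proof of regulation and i)}. Call $[j,j+1]$ the $j$th window, and put
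$X_j=\max_{[j,j+1]}\|x\|$. On this window $0\le z-z(j)\le X_j^m$, so that
$\|u-P(z(j))\|\le cX_j$. Lemma 2 with $e_0=P(z(j))-u^*$ gives, on the window,
\begin{equation}
\|P(z)-u^*\|\le cX_j,\qquad \|\dot x\|\le cX_j,\qquad
z(j+1)-z(j)\ge X_j^m/c . \label{window}
\end{equation}
Hence $X_j\to0$ and $P(z_\infty)=u^*$. The windows with $\rho<X_j\le2\rho$ are
mapped by $z$ to nonoverlapping intervals, each of length at least $\rho^m/c$,
inside the set
\[
\{s\in[z(0),z_\infty]:\ \|P(s)-u^*\|\le2c\rho\}.
\]
This set meets finitely many legs, each of which preserves measure. Its measure
is therefore at most a constant times $\rho^m$. Thus the number of these
windows is bounded independently of $\rho$. Summing over dyadic $\rho$ gives
\begin{equation}
\#\{j:X_j>\delta\}\le c\big(1+\log(1/\delta)\big)\quad(0<\delta\le1),\qquad
\sum_jX_j<\infty . \label{count}
\end{equation}
This proves i).

\textit{Proof of ii)}. For $r>0$, $\bar P=r^{-m}\int_z^{z+r^m}P$, so that
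\[
\|\partial_z\bar P\|\le Hr^{1-m},\qquad
\|\partial_r\bar P\|=\frac mr\|P(z+r^m)-\bar P\|\le mH .
\]
Let $[s,s']$ lie in the $j$th window. If $x\ne0$ on $[s,s']$, these bounds and
(\ref{window}) show that $\bar P$ changes by at most $cX_j(s'-s)$. If $x$
vanishes somewhere in $[s,s']$, then $\|x\|\le cX_j(s'-s)$ there, and
$z(s')-z(s)\le(cX_j(s'-s))^m$. The H\"older bound then gives the same
conclusion. The term $zy$ also has derivative at most $cX_j$. So $u$ has
Lipschitz constant $cX_j$ on the $j$th window, and ii) follows from
(\ref{count}).

\textit{Proof of iii)}. By the Borel--Cantelli lemma, for almost every $u^*$
there is $c_*>0$ such that every coordinate of $u^*$ has distance at least
$c_*4^{-i}$ from $2^{-i}\mathbb Z$, for all $i\ge0$. After some time, $z(t)$
and $z_\infty$ lie in the parameter interval of one leg. By (\ref{window}) and
(\ref{count}), there is such a time $t\le c(i+1)$ with
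$\|P(z(t))-u^*\|<c_*4^{-i}$. Then $P(z(t))$ and $P(z_\infty)$ lie in the
interior of the same dyadic cube of side $2^{-i}$. Hence
$z_\infty-z(t)\le2^{-im}$. By (\ref{window}), every later window has
$X_j\le c2^{-i}$. This is exponential decay. $\square$

\section*{Appendix B: Proof of Theorem 3}

Since $\|\dot z\|\le1$ and the plant has linear growth, solutions are global.
By (\ref{field}), $\dot z=\beta e_1$ outside the roots and near the boundary of
each cube. So a cube is entered only through its front face and left only
through its back face. The hyperplanes containing the front and back faces of
the roots are crossed only forward, so each root is visited during at most one
time interval. Inside a cube $\cB$, the function $\theta$ of Lemma 4 is
nondecreasing outside the children, and each passage through a child increases
it. By induction, every cube is visited during at most one time interval.

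\textit{Boundedness of $z$}. Suppose that $z_1$ is unbounded above. Choose
$t_0$ with $z_1(t)\ge\kappa_1(H+L)$ for all $t\ge t_0$. The trim input has a
limit $u^*_\infty$, and $\|u^*(t)-u^*_\infty\|\le L\nu(t)$. For large $i$,
(\ref{Pq}) gives $z^*\in4^i\mathcal C$ with $P(z^*)=u^*_\infty$. Take $i$ so
large that $\|w(0)\|_\infty\le4^{i-1}$, that $z_1(t_0)<4^i$, and that
$D=\|z-z^*\|$ satisfies
\begin{equation}
V<M^2D^{2a},\qquad D>\ell \label{cone}
\end{equation}
at $t_0$. Suppose that (\ref{cone}) has a first time of failure. At that time,
$\|x\|\le D^a$ and
\[
\|P(z)-u^*\|\le HD^a+L\nu\le(H+L)D^a .
\]
If $D=\ell$ there, (\ref{slow}) gives $\dot D\ge-b(\nu)>\dot\ell$, which is
impossible. If $V=M^2D^{2a}$ there, Lemma 1 gives a contradiction. Thus
(\ref{cone}) holds for all $t\ge t_0$.

Consequently, whenever $z$ lies in a cube $\cB$ containing $z^*$, one has
$\|x\|\le(\diam\cB)^a$, and the coefficient of $S_\cB$ in (\ref{field}) is one.
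The vector $w$ changes only inside roots, so $\|w\|_\infty\le4^{i-1}$ until the
$i$th root is reached. That root is therefore entered through its gate. It is
left at a finite time $t_1$, because $z_1$ is unbounded. By Lemma 4 and
induction, $z$ visits every cube containing $z^*$ before $t_1$. Hence the
infimum of $D$ on $[t_0,t_1]$ is zero, contrary to $D>\ell(t_1)$.

So $z_1$ is bounded above. Also $z_1\ge\min(z_1(0),1)$, and only finitely many
roots are visited. Thus $z$ is bounded.

\textit{Convergence of $x$}. Fix $\delta>0$, so that
$\beta\ge\beta_\delta>0$ whenever $\|x\|\ge\delta$. Since no cube is visited
twice, there are two cases.

In the first, $z$ eventually stays outside all roots, or stays in one cube and
outside its children. Then $z_1$, or the function $\theta$ of that cube, is
bounded and has derivative at least $\beta/c$. Hence $\int\beta\,dt<\infty$.

In the second, $z$ eventually stays in a cube of each generation, and so it
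converges. Once it is in a cube with $2(\diam\cB)^a\le\delta$, one has
$\dot z=\beta e_1$ whenever $\|x\|\ge\delta$.

In either case, there are no arbitrarily late intervals of a fixed length on
which $\|x\|\ge\delta$. Since $\|\dot x\|\le c(1+\|x\|)$, a value
$\|x(t)\|\ge2\delta$ would start such an interval. Thus
$\limsup\|x\|\le2\delta$, and $\delta$ was arbitrary. $\square$

\section*{Appendix C: Proof of Theorem 4}

Consider the \emph{test plants}
\[
\dot x=A_0x+B(u-d(t)),\qquad d\ \text{smooth},\quad \|d\|\le1,\quad
\|\dot d\|\le\mu ,
\]
which belong to $\cP_1(\mu)$. Put $p(z)=k(0,z)$. Along every closed-loop
solution, $\dot x$ is uniformly continuous and $x\to0$. By Barbalat's lemma,
$\dot x\to0$. Since $B$ is injective,
\begin{equation}
p(z(t))-d(t)\to0 . \label{barbalat}
\end{equation}

\textit{Proof of i)}. For constant $d$, any limit point of $z(t)$ is mapped by
$p$ to $d$. So $p(\R^q)$ contains a ball, and $q\ge1$. A locally
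$\alpha$-H\"older image of $\R^q$ has Hausdorff dimension at most $q/\alpha$.
Hence $q\ge\alpha m$.

From now on, let $\int_0^\infty\mu=\infty$.

\textit{Step 1: uniform bounds after a suitable past}. A \emph{history} of
length $T$ is a test input $d$ with compact support in $(0,T)$, together with a
closed-loop solution on $[0,T]$ from the origin. An \emph{extension} is a
longer history that agrees with it on $[0,T]$. Any history can be lengthened
with $d=0$. A chain of extensions whose lengths tend to infinity defines a test
plant and one of its solutions.

There are a history and a number $N$ such that $\|z\|\le N$ along all of its
extensions. Otherwise a chain would give an unbounded solution. Fix this
history and $N$, and choose three constants in the following order.
\begin{itemize}
\item Take $0<\rho<1$ such that $\|p(z)-p(z')\|<1/2$ whenever
$\|z\|,\|z'\|\le N+1$ and $\|z-z'\|\le4\rho$.
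\item Take $\tau>0$ such that $\tau\|g(x,z)\|\le\rho$ whenever $\|x\|\le1$ and
$\|z\|\le N+3$.
\item Take $r>0$ such that any $x'$ can be steered to any $x''$ in time $\tau$,
keeping $\|x\|\le1$, whenever $\|x'\|,\|x''\|\le2r$. By controllability of
$\dot x=A_0x+Bv$, this is possible with an input linear in $(x',x'')$.
\end{itemize}
The fixed history has an extension, of some length $T$, all of whose extensions
satisfy
\begin{equation}
\|z\|<N+1,\qquad \|x\|<r,\qquad \|p(z)-d\|<1/8\qquad (t\ge T). \label{uniform}
\end{equation}
Otherwise a chain would violate $x\to0$ or (\ref{barbalat}).

\textit{Step 2: a continuous family of solutions}. Continue the last history
with $d=0$, and call the solution $\xi^0=(x^0,z^0)$. As $z^0$ is bounded, there
are $T\le t_0<t_1$ with
\[
\|z^0(t_0)-z^0(t_1)\|<\rho,\qquad \int_{t_0}^{t_1}\mu>1 .
\]
Since $\mu$ is not integrable, there is a smooth $R$ with compact support in
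$(t_0,\infty)$ such that $0\le R\le1$, $|\dot R|\le\mu$ and $R(t_1)=1$. For
$\lambda$ in the closed unit ball of $\R^m$, put $d=\lambda R$ after $t_0$.
Every solution from $\xi^0(t_0)$ then belongs to an extension, and so satisfies
(\ref{uniform}) at $t_1$ with $d=\lambda$.

To obtain continuous dependence on $\lambda$, take smooth $k_j\to k$ locally
uniformly, and replace $k(\xi)$, where $\xi=(x,z)$, by
\[
k_j(\xi)+k(\xi^0(t))-k_j(\xi^0(t)).
\]
The modified solutions are unique and depend continuously on $\lambda$, and
$\lambda=0$ still gives $\xi^0$. Kamke's theorem \cite[Ch.~II,
Theorem 3.2]{Hartman} states that, when continuous right-hand sides converge
locally uniformly, a subsequence of their solutions converges to a maximal
solution of the limit equation, uniformly on compact subintervals of its
domain. Apply it to sequences $j\to\infty$, $\lambda_j\to\lambda$. It follows
that, for one large $j$ and all $\lambda$, the modified solution exists on
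$[t_0,t_1]$ and satisfies the strict inequalities (\ref{uniform}) at $t_1$.

Let $Z(\lambda)$ be its controller state at $t_1$. Then $Z$ is continuous,
$Z(0)=z^0(t_1)$, and $\|p(Z(\lambda))-\lambda\|<1/8$. By the choice of $\rho$,
\begin{equation}
\|\lambda-\lambda'\|\ge1\quad\Longrightarrow\quad
\|Z(\lambda)-Z(\lambda')\|>4\rho . \label{separate}
\end{equation}

\textit{Proof of ii)}. If $q<m$, the Borsuk--Ulam theorem gives a unit vector
$\lambda$ with $Z(\lambda)=Z(-\lambda)$. This contradicts (\ref{separate}).

For iii), suppose that $q=m$.

\textit{Step 3: a ball from which every state can return}. On the unit sphere,
the homotopy
\[
Z\Big(\frac{\lambda}{1+s}\Big)-Z\Big(\frac{-s\lambda}{1+s}\Big),\qquad
0\le s\le1,
\]
does not vanish, by (\ref{separate}). It joins $Z-Z(0)$ to an odd map, whose
degree is odd by Borsuk's theorem \cite[Section 4]{Deimling}. Also
$\|Z-Z(0)\|>4\rho$ on the sphere, and $\|z^0(t_0)-Z(0)\|<\rho$. Therefore every
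continuous map on the ball that is uniformly within $2\rho$ of $Z$ takes the
value $z^0(t_0)$.

Now regard
\begin{equation}
\dot x=A_0x+Bv,\qquad \dot z=g(x,z) \label{open}
\end{equation}
as a control system with input $v$. The modified solutions of Step 2 solve
(\ref{open}) with inputs $v_\lambda(t)$ that are continuous in $(\lambda,t)$.
Since $g$ is locally Lipschitz, $\xi^0(t_0)$ has an open neighborhood $U$ with
the following property. From any point of $U$, and for all $\lambda$, the input
$v_\lambda$ ends with $\|x\|\le2r$ and $\|z-Z(\lambda)\|\le\rho$. Choose
$\bar x\ne0$ with $\|\bar x\|\le2r$ and $(\bar x,z^0(t_0))\in U$. Let
$\cN\subset U$ be a closed ball about this point that does not meet $\{x=0\}$.

Start from any point of $\cN$, apply $v_\lambda$, and then steer $x$ to
$\bar x$ in time $\tau$. The last stage moves $z$ by at most $\rho$. The final
value of $z$ is thus continuous in $\lambda$ and within $2\rho$ of
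$Z(\lambda)$, so it equals $z^0(t_0)$ for some $\lambda$. Hence every point of
$\cN$ can be steered to the center of $\cN$ in time $T_*=t_1-t_0+\tau$.

\textit{Step 4: a plant that is not regulated}. Shift each returning trajectory
to $[0,T_*]$. Adding $B^Te^{-A_0^Tt}\xi_*$ to its input, with $\xi_*\in\R^n$,
changes $x(t)$ by $G(t)\xi_*$, where
\[
G(t)=e^{A_0t}\int_0^te^{-A_0s}BB^Te^{-A_0^Ts}\,ds
\]
is invertible for $t>0$. The perturbed $x$ vanishes at some time only if
$\xi_*$ lies on the locally Lipschitz curve $t\mapsto-G(t)^{-1}x(t)$. This
curve is a null set because $n\ge2$. So a small $\xi_*$ gives a trajectory that
avoids $\{x=0\}$ and ends in the interior of $\cN$.

Both properties persist under small changes of the initial point, and under
small changes of the input in $L^1$. In particular, the input can be taken
smooth with compact support in $(0,T_*)$, and a small term $\varepsilon k(x,z)$
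can be added to it. By compactness of $\cN$, there are finitely many such
inputs $v_1,\dots,v_l$ and constants $\varepsilon,\delta>0$ with the following
property. For each point of $\cN$ there is an index $j$ such that every
solution of (\ref{open}) from that point with $v=v_j+\varepsilon k(x,z)$ exists
on $[0,T_*]$, keeps $\|x\|\ge\delta$, and ends in $\cN$.

Concatenation gives a smooth bounded function $\bar v(t)$, with bounded
derivative, and a solution of
\[
\dot x=A_0x+B\big(\varepsilon k(x,z)+\bar v(t)\big),\qquad \dot z=g(x,z)
\]
with $\|x(t)\|\ge\delta$ for all $t\ge0$. This is a closed-loop solution for
the plant
\[
h(t,u)=\varepsilon u,\qquad
\sigma(t,x)=\big(1-\chi(2\|x\|/\delta)\big)\bar v(t).
\]
Its trim input is zero, so it belongs to $\cP_\infty(\mu)$, and it is not
regulated. This contradiction proves iii). $\square$

\end{document}
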